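# Matching Static Anisotropic Output Feedback on Stable Plants: A Square-Root Law for the Controller Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Tchaikovsky, Kurdyukov and Timin reduced the synthesis of a static anisotropic controller to convex optimization when the transfer function $T_{yu}$ from control to measurement vanishes. We ask what survives for a stable plant of order $n$ whose $T_{yu}$ has McMillan degree $r>0$. Fix the dimensions of the disturbance and the controlled output, a stability margin, and $\varepsilon>0$. Then one convex problem yields a controller of order $O(\sqrt{rn\log 2r})$ whose anisotropic norm is at most $1+\varepsilon$ times that of the best static gain with this margin, plus an arbitrarily small tolerance. A variant with a finite, plant-dependent factor runs in randomized polynomial time. Conversely, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time method achieves any finite factor at order $n^{-\varepsilon}\sqrt{rn}$, for $1\le r\le n^{1-\varepsilon}$. This holds at every mean anisotropy level, for scalar disturbance and controlled output, and when $T_{yu}$ is a single delay line. In particular, a one-step delay from one actuator to one sensor raises the order that efficient synthesis needs from $0$ to essentially $\sqrt n$.

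## 1 Introduction

Controllers with few states are easy to implement and hard to design. Design methods therefore either assume a structural property of the plant or accept more states than necessary. It is natural to ask how many extra states are needed when the structural property fails only slightly.

We study this question for the anisotropic norm, Vladimirov's worst-case gain under statistically uncertain Gaussian disturbances [1, 2]. Its limiting cases are the scaled $\mathcal H_2$ norm and the $\mathcal H_\infty$ norm. Tchaikovsky, Kurdyukov and Timin [3] gave convex sufficient conditions for anisotropic output-feedback synthesis in three situations:

- the controller has the order of the plant [3, Theorem 2];
- the controller is static and $T_{yu}=0$ [3, Theorem 3], following Scherer [4];
- the control or filtering problem is singular [3, Theorems 4, 5 and Section 3.6], where any order is allowed but the conservatism is not estimated.

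General static output feedback is known to be difficult. NP-hardness of stabilization was proved for bounded gains in [5], and recently for unconstrained gains in [6, 7]. Hardness of stabilization does not, however, address a stable plant with $T_{yu}$ of small degree, for which the designer is willing to use extra controller states.

This paper determines the number of such states, up to a factor $n^{o(1)}$, for a fixed stability margin and a performance channel of fixed size. It is the geometric mean $\sqrt{rn}$ of the plant order $n$ and the McMillan degree $r$ of $T_{yu}$. Theorem 1 constructs a controller of essentially this order. Theorem 2 shows that no efficient method does substantially better unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The static and full-order designs of [3] correspond to the two ends $r=0$ and $r=n$.

Several ingredients come from earlier work. The construction uses denominators close to $1$ in the $\ell_1$ norm, as in the fixed-order designs of [8, 9], and a rank bound of Barvinok–Pataki type [10, 11]. The lower bound uses Plaisted's encoding of satisfiability by roots of unity [12] and a random hitting set in the spirit of [13, 14]. It passes through a rank gap for moment matrices. Guruswami, Ren and Tang [15] obtained such gaps over finite fields, and Chawin and Haviv [16] proved related results for real matrix completion. We prove the particular version that we need.

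Section 2 states the problem and Section 3 solves it. Section 4 gives a small example, and Section 5 concludes.

### 1.1 Notation

Transfer functions are written in the delay variable $\zeta=z^{-1}$, so stable ones are holomorphic in the closed unit disc. The spectral radius is $\rho(\cdot)$, and $\sigma_1\ge\sigma_2\ge\dots$ are singular values. For a polynomial, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms of the coefficient vector. Multiplicativity of the Mahler measure [17] gives

$$\|fg\|_2\ge 2^{-\deg f-\deg g}\,\|f\|_2\|g\|_2. \tag{1}$$

The symbol $\mathrm{poly}$ denotes a quantity bounded by a fixed polynomial in the size parameters at hand.

## 2 Problem statement

Consider the plant of order $n$

$$\begin{bmatrix}x_{t+1}\\ z_t\\ y_t\end{bmatrix}=\begin{bmatrix}A&B_w&B_u\\ C_z&D_{zw}&D_{zu}\\ C_y&D_{yw}&0\end{bmatrix}\begin{bmatrix}x_t\\ w_t\\ u_t\end{bmatrix},\qquad \rho(A)<1,$$

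where $w,u,z,y$ have dimensions $m_w,m_u,p_z,p_y$. Its open-loop transfer functions are $T_{zw},T_{zu},T_{yw},T_{yu}$, and $r$ is the McMillan degree of $T_{yu}$. Controllers are linear and time invariant. A stabilizing controller $K$ gives the closed loop

$$T=T_{zw}+T_{zu}QT_{yw},\qquad Q=K(I-T_{yu}K)^{-1}. \tag{2}$$

If $K$ has order $k$, then $Q$ has a stable realization of order $k+r$. Conversely, a stable $Q$ of order $k$ is implemented by the stabilizing controller $u=Q(y-T_{yu}u)$ of order $k+r$.

The anisotropic norm at level $a\ge0$ is

$$|||T|||_a=\sup\left\{\frac{\|TG\|_2}{\|G\|_2}:\ G\in\mathcal H_2^{m_w\times m_w},\ -\frac1{4\pi}\int_{-\pi}^{\pi}\ln\det\frac{m_wGG^*}{\|G\|_2^2}\,d\omega\le a\right\},$$

and we put $|||T|||_\infty=\|T\|_\infty$. We use only that it is a norm and that, for stable scalar $\varphi$,

$$m_w^{-1/2}\|T\|_2=|||T|||_0\le|||T|||_a\le\|T\|_\infty,\qquad |||\varphi T|||_a\le\|\varphi\|_\infty|||T|||_a. \tag{3}$$

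For a rational stability margin $\delta\in(0,1]$, the static benchmark is

$$\gamma_\delta(a)=\inf\{|||T|||_a:\ K\text{ static},\ \rho(A+B_uKC_y)\le1-\delta\}.$$

**Problem 1.** Given a plant with $\gamma_\delta(a)<\infty$ and a tolerance $\eta>0$, find a stabilizing controller of order at most $k$ such that

$$|||T|||_a\le C\gamma_\delta(a)+\eta. \tag{4}$$

We call Problem 1 *efficiently solvable at order $k(n)$* on a class of plants with rational data if a randomized algorithm solves it with probability at least $2/3$, in time polynomial in the bit length of the plant and of $\eta$. The factor $C$ may be any finite number that depends on the plant but not on $\eta$.

## 3 Problem solution

Sections 3.1 and 3.2 construct the controller. Sections 3.3–3.5 prove the lower bound.

### 3.1 Low-rank solutions of linear equations

**Lemma 1.** *Let $\Lambda_1,\dots,\Lambda_h$ be linear maps from $\mathbb R^{m\times p}$ to $\mathbb R^c$. Every value of $\sum_l\Lambda_l(X_l)$ is attained with $\sum_l\operatorname{rank}X_l\le2\sqrt{hc}$. For rational data, such $X_l$ can be found in randomized polynomial time.*

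*Proof.* Consider first a single map $\Lambda$, and put $s=\lfloor\sqrt c\rfloor$. Let $x_1,\dots,x_{s+1}$ and $v_1,\dots,v_{s+1}$ be vectors of indeterminates. The $(s+1)^2>c$ vectors $\Lambda(x_iv_j^{\rm T})$ are linearly dependent over the field of rational functions. By permuting indeterminates, we see that $\Lambda(x_{s+1}v_{s+1}^{\rm T})$ is a combination of the others. It therefore lies in the image of

$$(b_i,b_i')_{i\le s}\mapsto\Lambda\Big(\sum_{i\le s}(x_ib_i^{\rm T}+b_i'v_i^{\rm T})\Big). \tag{5}$$

The equations defining this image do not involve $x_{s+1}$ or $v_{s+1}$. Comparing coefficients in those variables shows that it is the whole image of $\Lambda$. This remains true when numbers are substituted for the indeterminates, provided a certain nonzero minor of degree at most $c$ does not vanish. The matrices in (5) have rank at most $2\sqrt c$.

For several maps, let $V_l=\sum_{i\le l}\operatorname{im}\Lambda_i$ and $c_l=\dim V_l/V_{l-1}$. Apply the first part to $\Lambda_l$ modulo $V_{l-1}$, successively for $l=h,\dots,1$. This gives a solution with $\sum_l\operatorname{rank}X_l\le2\sum_l\sqrt{c_l}\le2\sqrt{hc}$.

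If the substituted numbers are random integers in $[1,100hc]$, all the minors are nonzero with probability at least $0.99$, by the Schwartz–Zippel lemma. The $X_l$ are then found from one linear system. ∎

### 3.2 Reduced-order controller via one convex problem

Fix $\varepsilon\in(0,1]$. For $r\ge1$ put $L=\lceil\delta^{-1}\ln(6r/\varepsilon)\rceil$ and $h=rL$. For $r=0$ put $h=0$. Consider

$$\begin{array}{c}\text{minimize}\quad|||\chi T_{zw}+T_{zu}YT_{yw}|||_a\\[2pt] \text{over}\quad\chi\in\mathbb R[\zeta],\ Y\in\mathbb R[\zeta]^{m_u\times p_y}\ \text{of degree}\le h,\quad\chi(0)=1,\quad\|\chi-1\|_1\le\varepsilon/3.\end{array} \tag{6}$$

This is the minimization of a norm over a polyhedron in a finite-dimensional space, so the problem is convex and the minimum is attained. The coefficients of $\chi$ and $Y$ form a structured static gain for an auxiliary plant with $T_{yu}=0$, which is the setting of [3, Theorem 3].

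**Theorem 1.** *Let $\rho(A)<1$, $a\in[0,\infty]$, $\gamma_\delta(a)<\infty$ and $\eta>0$. From a minimizer of (6) one can construct a stabilizing controller that satisfies (4) with $C=1+\varepsilon$ and has order at most*

$$r+4\sqrt{m_wp_z\,h\,(2n+h+1)}. \tag{7}$$

*Proof.* For $r=0$, (6) is the static problem itself. Let $r\ge1$, and let $K$ be a static gain with margin $\delta$. Its parameter in (2) is $Q=Y_0/\chi_0$, where $\deg Y_0\le r$, $\chi_0=\prod_{i\le r}(1-\lambda_i\zeta)$, and the $\lambda_i$ are closed-loop eigenvalues. The real polynomial

$$\chi_1=\prod_{i\le r}(1-\lambda_i^L\zeta^L)$$

is $\chi_0$ times a polynomial of degree at most $r(L-1)$. Moreover,

$$\|\chi_1-1\|_1\le\exp(re^{-\delta L})-1\le\varepsilon/3.$$

Hence $(\chi_1,\chi_1Q)$ is feasible in (6). Its objective value is the norm of $\chi_1$ times the closed loop of $K$. By (3), the minimum in (6) is at most $(1+\varepsilon/3)\gamma_\delta(a)$.

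Let $(\chi,Y)$ be a minimizer. Since $|\chi|\ge1-\varepsilon/3$ in the closed unit disc, $Y/\chi$ is stable. With $Q=Y/\chi$, the closed loop (2) has norm at most

$$\frac{1+\varepsilon/3}{1-\varepsilon/3}\,\gamma_\delta(a)\le(1+\varepsilon)\gamma_\delta(a).$$

It remains to reduce the order. Write $\chi=\prod_{i\le h}(1-\mu_i\zeta)$. Move the $\mu_i$ slightly, preserving conjugate symmetry, so that they become distinct and nonzero and the closed loop changes by at most $\eta$ in $\mathcal H_\infty$. Call the new polynomial $\tilde\chi$. Partial fractions give

$$Y/\tilde\chi=Q_0+\sum_{l=1}^h\varphi_lX_l,$$

with constant real matrices $Q_0,X_l$ and stable real scalar functions $\varphi_l$ of degree at most two.

Each entry of $\sum_l\varphi_lT_{zu}X_lT_{yw}$ is a polynomial of degree at most $2n+h$ divided by $\tilde\chi\det(I-\zeta A)^2$. So this sum ranges in a space of dimension $c=m_wp_z(2n+h+1)$. By Lemma 1, we can replace the $X_l$, without changing the closed loop, so that $\sum_l\operatorname{rank}X_l\le2\sqrt{hc}$. The resulting $Q$ has order at most $4\sqrt{hc}$, and its implementation adds $r$ states. ∎

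**Corollary 1.** *For fixed $\delta$ and rational $\varepsilon$, and for every $a\in[0,\infty]$, Problem 1 is efficiently solvable on stable plants at order (7). For $a=0$ one can take $C=1+\varepsilon$.*

*Proof.* For $a=0$, (6) is a convex quadratic program with rational data, which can be solved exactly in polynomial time [18]. The $\mu_i$ can be approximated in polynomial time by numbers with rational real and imaginary parts [19].

Polynomially many digits suffice, because $|\chi|\ge2/3$ on the closed disc and $\|T_{zu}YT_{yw}\|_\infty\le2^{\rm poly}$. For the latter bound, note that if $\lambda$ is an eigenvalue of $A$, then $1-|\lambda|^2$ is a nonzero eigenvalue of the rational matrix $I-A\otimes A$, and so is at least $2^{-\rm poly}$. The remaining steps are rational linear algebra and Lemma 1.

For $a>0$, use the same controller. The functions $\chi T_{zw}+T_{zu}YT_{yw}$ lie in a finite-dimensional space independent of $\eta$, on which $|||\cdot|||_a$ and $|||\cdot|||_0$ are equivalent. Since $\gamma_\delta(0)\le\gamma_\delta(a)$, (4) holds with a finite $C$. ∎

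### 3.3 Hankel matrices with a rank gap

A *formula of size $\nu$* is a 3-CNF formula with $\nu$ variables and at most $\nu$ clauses. Adding unused variables brings any 3-CNF formula to this form, with $\nu$ larger than any prescribed constant.

**Lemma 2.** *Given a formula of size $\nu$ and an integer $1\le d<2^\nu$, one can compute in time $\mathrm{poly}(\nu,d)$ an affine family*

$$H(q)=H_0+\sum_{l=1}^{2N}q_lH_l,\qquad H_l\in\mathbb Q^{N\times N},\quad d<N\le\nu^{O(1)}d,$$

*and an integer $R\le\nu^{O(1)}$ independent of $d$, with the following properties.*

1. *If the formula is satisfiable, then $\operatorname{rank}H(q)\le R$ for some real $q$.*
2. *Otherwise $\sigma_{d+1}(H(q))\ge\kappa=2^{-\mathrm{poly}(\nu,d)}$ for all complex $q$.*

*Proof.* Let $p_1,\dots,p_\nu\le\nu^2$ be the first $\nu$ primes and $M=\prod p_i$. As in [12], an $M$-th root of unity $\tau$ encodes the assignment in which variable $i$ is true exactly when $\tau^{M/p_i}=1$. Every assignment occurs.

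Represent variable $i$ by $t^{M/p_i}-1$, its negation by $\sum_{0\le l<p_i}t^{lM/p_i}$, and a clause by the product $F=\sum_EF_Et^E$ of the polynomials of its three literals. Then $F$ has integer coefficients, $\deg F<3M$ and $\|F\|_1\le\nu^6$. If $\tau$ satisfies the clause, then $F(\tau)=0$. Otherwise $|F(\tau)|\ge\nu^{-6}$.

*Construction.* Put $J=\lceil\log_23M\rceil$, $v_j=p_j^J$, $W=\prod v_j=M^J$ and $D=\nu^6d$. The *nodes* are the pairs $(b,v)$ on the following paths, all of which start at $(0,1)$:

- $(E\bmod p_j^l,\ p_j^l)$ for $l=0,\dots,J$, one path for each $j\le\nu$ and each exponent $E$ of a clause polynomial;
- $(0,\ p_1\cdots p_l)$ for $l=0,\dots,\nu$.

There are $\nu^{O(1)}$ nodes. Let $R$ be twice their number. Consecutive nodes have the form $(b,v)$, $(b+ev,pv)$ with $0\le e<p\le\nu^2$.

Attach to each node unknowns $y_{b,v}(i)$, $0\le i\le2D-2$. For all pairs of consecutive nodes, all clauses $F$ and all $j$, impose

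$$y_{b+ev,pv}(i)=y_{b,v}(e+pi)\qquad(0\le i<2d), \tag{8}$$

$$\sum_EF_E\,y_{E,v_j}(i)=0,\qquad y_{0,M}(i)=1\qquad(0\le i<D). \tag{9}$$

Let $H$ be block diagonal, with one $D\times D$ Hankel block $[y_{b,v}(i+i')]$ for each node. Parametrizing the solutions of (8), (9), and padding with zero matrices $H_l$, gives $H(q)$. If there are no solutions, take $H(q)\equiv I$.

If $\tau$ encodes a satisfying assignment, then $y_{b,v}(i)=\operatorname{Re}\tau^{b+vi}$ solves (8), (9), and every block has rank at most two. This proves property 1.

Now let the formula be unsatisfiable, and let a complex solution have $\sigma_{d+1}(H)<\xi$. We show that $\xi\ge2^{-\rm poly}$. Write $X\approx X'$ for $|X-X'|\le2^{\rm poly}\xi$.

*Step 1: atomic measures.* Fix a node. The first $d+1$ columns of its block map some unit vector to a vector of norm less than $\xi$. Regard this unit vector as a polynomial $g$. After a small perturbation, $g$ has degree $d$ and simple roots.

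Define $\ell(t^i)=y_{b,v}(i)$ on polynomials of degree less than $D+d$. For $\deg f<D$, inequality (1) gives

$$|\ell(fg)|\le\xi\|f\|_2\le4^D\xi\|fg\|_2.$$

Thus $\ell$ is within $4^D\xi$ in norm of a functional that vanishes on the multiples of $g$. Such a functional is a combination of evaluations at the roots of $g$. We obtain a complex measure $\lambda_{b,v}$ with at most $d$ atoms such that

$$\int t^i\,d\lambda_{b,v}\approx y_{b,v}(i)\qquad(0\le i<D).$$

Put $\mu=\lambda_{0,1}$.

*Step 2: localization.* Let $\Delta=\{s:|s-1|<\varrho\}$ and $U_v=\{t:t^{W/v}\in\Delta\}$. Choose $\varrho\in[1/4,1/2]$ at distance at least $1/\mathrm{poly}$ from all the numbers $|t^{W/v}-1|$, where $t$ is an atom of some $\lambda_{b,v}$.

Within distance $1/W$ of $\partial U_v$, the derivative of $t^{W/v}$ has modulus at most $5W$. Hence, for some $\kappa_0=2^{-\rm poly}\le1$, the following points are at distance at least $\kappa_0$ from $\partial U_v$:

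- the atoms of the measures $\lambda_{b,v}$;
- the $p$-th powers of the atoms of the measures $\lambda_{b',v/p}$;
- the point $1$.

Let $\lambda$ be a measure supported on $m\le D$ such points $t_l$, and suppose that its first $m$ moments are $\approx0$. We claim that

$$\int_{U_v}\phi\,d\lambda\approx0 \tag{10}$$

for every $\phi$ holomorphic near $\overline{U_v}$ with $|\phi|\le2^{\rm poly}$.

To prove this, put $\Pi(t)=\prod_l(t-t_l)/(1+|t_l|)$, so that $\|\Pi\|_1\le1$, and form the interpolation polynomial

$$I(t)=\frac1{2\pi i}\oint_{\partial U_v}\phi(w)\,\frac{\Pi(w)-\Pi(t)}{(w-t)\Pi(w)}\,dw.$$

It has degree less than $m$. It equals $\phi$ at the atoms inside $U_v$ and vanishes at the others. The contour has length at most $2\pi$, and on it $|w|\le2$ and $|\Pi(w)|\ge(\kappa_0/4)^m$. Therefore $\|I\|_1\le(8/\kappa_0)^m\max|\phi|$, which proves (10).

*Step 3: transport to the first node.* By (8), we may apply (10) to the difference between $\lambda_{b+ev,pv}$ and the image of $t^e\lambda_{b,v}$ under $t\mapsto t^p$. This gives

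$$\int_{U_{pv}}\phi\,d\lambda_{b+ev,pv}\approx\int_{U_v}t^e\phi(t^p)\,d\lambda_{b,v}.$$

Iterating along a path, we obtain

$$\int_{U_v}\phi\,d\lambda_{b,v}\approx\int_{U_1}t^b\phi(t^v)\,d\mu.$$

The errors only add. Indeed, the test function at an intermediate node $(b',v')$ is $t^{(b-b')/v'}\phi(t^{v/v'})$, which is bounded by $\frac32\max|\phi|$ on $U_{v'}$.

By (9), we may also apply (10) to $\sum_EF_E\lambda_{E,v_j}$, and to $\lambda_{0,M}$ minus the unit mass at $1$. For test functions on $U_{v_j}$ and $U_M$ respectively, it follows that

$$\int_{U_1}F(t)\,\phi(t^{v_j})\,d\mu\approx0,\qquad\int_{U_1}\phi(t^M)\,d\mu\approx\phi(1). \tag{11}$$

*Step 4: a violated clause.* The components of $U_1$ are the sets $\tau V$ with $\tau^W=1$, where $V$ is the image of $\Delta$ under the principal $W$-th root. In the second relation of (11), take for $\phi$ the indicator of the component containing $1$. Then

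$$\sum_{\tau^M=1}\mu(\tau V)\approx1.$$

Unless $\xi\ge2^{-\rm poly}$ already, some $M$-th root of unity $\tau_0$ therefore has $|\mu(\tau_0V)|\ge1/(2d)$.

Choose a clause $F$ violated by $\tau_0$. All points of $V$ lie within $2/W$ of $1$, and $|F'|\le6\nu^6M$ within $2/W$ of the unit circle. For large $\nu$ this gives $|F|\ge\nu^{-6}/2$ on $\tau_0\overline V$. Put $\psi(s)=1/F(\tau_0s^{1/W})$ and

$$\Gamma(\tau)=\int_{\tau V}F(t)\,\psi(t^W)\,d\mu\qquad(\tau^W=1).$$

Then $\Gamma(\tau_0)=\mu(\tau_0V)$, and $\Gamma$ is nonzero at no more than $d$ points.

The group of $W$-th roots of unity is the product of the $\nu$ groups of $v_j$-th roots. In the first relation of (11), take $\phi(t)=\psi(t^{W/v_j})$ on one component of $U_{v_j}$ and zero on the others. This shows that the sum of $\Gamma$ along every coordinate line of the product is $\approx0$.

*Step 5: cancellation is impossible.* Suppose that a function on a product of $m$ finite sets has support of size less than $2^m$ and at most $d$, and that all its line sums have modulus at most $\omega$. We claim that its values have modulus at most $(1+d)^m\omega$.

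For $m=0$ the function is zero. For $m>0$, fix the last coordinate to obtain slices. At most one slice contains $2^{m-1}$ or more support points, and induction applies to all the others. A value in the exceptional slice is a line sum minus at most $d$ values from other slices. This proves the claim.

Since $d<2^\nu$, the claim gives $\Gamma(\tau_0)\approx0$. But $|\Gamma(\tau_0)|\ge1/(2d)$, so $\xi\ge2^{-\rm poly}$. ∎

### 3.4 Compression to a scalar channel

The next lemma allows one scalar transfer function to test a whole polynomial matrix. The degree required is proportional to the number of free parameters in that matrix. We write $|P|$ for the largest modulus of a coefficient of $P$.

**Lemma 3.** *Let $n_0=3p\ge N$. Let $\mathcal P$ be a set of real $N\times N$ polynomial matrices of degree at most $n_0$. Suppose that $\mathcal P$ is closed under real scalar multiples and is the image of $\mathbb R^p$ under a polynomial map of degree at most $n_0$. Draw $f,g\in\mathbb Z[\zeta]^N$ of degree less than $n_0$, with independent coefficients uniform in $\{1,\dots,S\}$. Here $S=2^{c_0n_0}$ for a suitable absolute constant $c_0$. With probability at least $0.99$,*

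$$\|f^{\rm T}Pg\|_2\ge2^{-6n_0-3}|P|\qquad\text{for all }P\text{ in the closure of }\mathcal P.$$

*Proof.* Put $\omega=2^{-3n_0}$. Fix $P$ with $|P|=1$, and an entry with $\|P_{ij}\|_2\ge1$. Condition on all components of $g$ except $g_j$. By (1), distinct values of $g_j$ give values of $(Pg)_i$ at distance at least $\omega$. So at most one value gives $\|(Pg)_i\|_2<\omega/2$. Repeating the argument for $f_i$, we get

$$\Pr\big(\|f^{\rm T}Pg\|_2<\omega^2/4\big)\le2S^{-n_0}. \tag{12}$$

Changing the coefficients of $P$ by at most

$$\iota=\frac{\omega^2}{8N^2(n_0+1)(n_0S)^2}$$

changes $f^{\rm T}Pg$ by at most $\omega^2/8$. Classify the elements of $\mathcal P$ with $|P|=1$ by comparing each coefficient with every multiple of $\iota$ in $[-2,2]$. A class is determined by the signs of $m=2^{O(n_0)}S^2$ polynomials in the $p$ parameters.

By Warren's bound, in the form that allows zero signs [20], $m\ge p$ real polynomials of degree at most $n_0$ in $p$ variables realize at most $(8\mathrm e\,n_0m/p)^p$ sign vectors. Apply (12) to one representative of each class. The total failure probability is at most $2(2^{O(n_0)}/S)^p$, which is below $0.01$ for large $c_0$. Homogeneity and continuity complete the proof. ∎

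### 3.5 Lower bound on the controller order

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and a polynomial-time computable integer function $r(n)$ with $1\le r(n)\le n^{1-\varepsilon}$. A randomized polynomial-time algorithm maps every 3-CNF formula to a rational plant of some order $n$, with $r=r(n)$, such that*

$$A\text{ is nilpotent},\qquad m_w=p_z=1,\qquad T_{yu}=\begin{bmatrix}\zeta^r&0\\0&0\end{bmatrix},\qquad D_{zu}=0,\quad D_{yw}=0,$$

*$B_u$ has full column rank, and $C_y$ has full row rank. Moreover:*

1. *If the formula is satisfiable, some static gain gives $T=0$ and a nilpotent closed-loop matrix.*
2. *Otherwise, with probability at least $0.99$, every stabilizing controller of order at most $n^{-\varepsilon}\sqrt{rn}$ gives $|||T|||_a\ge1$ for all $a\in[0,\infty]$.*

*Proof.* Let the formula have size $\nu$, and let $r,s$ be positive integers, to be chosen at the end. Put $k=rs$, and take $H(q)$ from Lemma 2 with $d=4R(s+1)$.

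*Step 1: the plant.* The control inputs are a scalar $u^*$, vectors $u^0,\dots,u^{R+1}\in\mathbb R^N$, and $u^{R+2}\in\mathbb R^{2N}$. The measurements are a scalar $y^*$, vectors $y^1,\dots,y^R\in\mathbb R^N$, and a scalar $y^{R+2}$. Put

$$p=1+(k+r)(1+m_u+p_y)+m_up_y,\qquad n_0=3p,\qquad n_1=3n_0+k+2r,\qquad\theta=\zeta^{n_1}.$$

Draw $f,g$ as in Lemma 3, and define

$$\alpha_1=\dots=\alpha_R=f^{\rm T},\qquad\alpha_0=\alpha_{R+1}=\zeta^rf^{\rm T},\qquad\alpha_{R+2}=\zeta^r\,[\,f^{\rm T}H_1g\ \cdots\ f^{\rm T}H_{2N}g\,],$$

$$\beta_1=\dots=\beta_R=g,\qquad\beta_{R+2}=1.$$

The plant is

$$z=\zeta^{r+2}\theta^{R+2}f^{\rm T}H_0g\,w+\zeta\sum_i\theta^i\alpha_iu^i,\qquad y^j=\zeta\theta^{R+2-j}\beta_jw,\qquad y^*=\zeta^ru^*.$$

Realize it with a delay line of length $r$ from $u^*$ to $y^*$, one register for every other scalar control input and measurement, a shift register storing $w$, and a shift register feeding $z$. The two shift registers have length $O(Rn_1)$. This realization has the stated structural properties. Since $m_u,p_y\le\nu^{O(1)}s$, its order is at most

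$$\nu^{c}rs^2 \tag{13}$$

for an absolute constant $c\ge2$. By (2), any controller gives

$$\zeta^{-2}T=\zeta^r\theta^{R+2}f^{\rm T}H_0g+\sum_{i,j}\theta^{R+2+i-j}\alpha_iQ_{ij}\beta_j. \tag{14}$$

*Step 2: satisfiable formulas.* Write $H(q)=-\sum_{i=1}^Rx_iv_i^{\rm T}$ with real $q,x_i,v_i$. With $i,j$ ranging over $1,\dots,R$, use the static feedback

$$u^*=\sum_jv_j^{\rm T}y^j,\qquad u^i=x_iy^*,\qquad u^{R+2}=q\,y^{R+2},$$

$$u^0=-\sum_{i<j}x_iv_j^{\rm T}y^{j-i},\qquad u^{R+1}=-\sum_{i>j}x_iv_j^{\rm T}y^{R+1-i+j}.$$

Then $Q_{ij}=\zeta^rx_iv_j^{\rm T}$ for $1\le i,j\le R$. In (14), the terms with $i<j$ are cancelled by $u^0$, and those with $i>j$ by $u^{R+1}$. What remains is

$$\zeta^r\theta^{R+2}f^{\rm T}\Big(H(q)+\sum_ix_iv_i^{\rm T}\Big)g=0.$$

The signal graph of the closed loop has no cycles, so its state matrix is nilpotent.

*Step 3: extracting a matrix inequality.* Let the formula be unsatisfiable, and take any stabilizing controller of order at most $k$. Realize $Q$ with a stable matrix $A_Q$ of order $k+r$, and put

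$$\chi=\det(I-\zeta A_Q),\qquad Z=\sum_{i=1}^RQ_{ii},\qquad q(\zeta)=Q_{R+2,R+2},\qquad P=\chi\cdot\big(Z+\zeta^rH(q(\zeta))\big).$$

After multiplication by $\chi$, the coefficient of each power of $\theta$ in (14) is a polynomial of degree less than $n_1$. Different powers of $\theta$ therefore occupy disjoint ranges of exponents. The coefficient of $\theta^{R+2}$ is $f^{\rm T}Pg$, so

$$\|f^{\rm T}Pg\|_2\le\|\chi T\|_2\le2^{k+r}\|T\|_2.$$

Let $\mathcal P$ consist of the real multiples of the matrices $P$ that arise from arbitrary realizations of order $k+r$ with $A_Q$ in companion form. This set does not depend on $f$ or $g$. It is described by $p$ parameters: the multiplier, the coefficients of $\chi$, and the entries of the other three realization matrices. The parametrization has degree at most $k+r+2\le n_0$, and $\deg P\le k+2r\le n_0$.

Matrices similar to a companion matrix are dense, so our $P$ lies in the closure of $\mathcal P$. On the event of Lemma 3, we get $|P|\le2^{\rm poly}\|T\|_2$ for all controllers simultaneously. Since $|\chi|\ge2^{-k-r}$ for $|\zeta|\le1/2$,

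$$\|Z(\zeta)+\zeta^rH(q(\zeta))\|\le2^{\rm poly}\|T\|_2\qquad(|\zeta|\le1/2). \tag{15}$$

*Step 4: counting states.* Suppose that the right side of (15) is at most $4^{-r}\kappa/10$. By Lemma 2, $\sigma_{d+1}(H(q(\zeta)))\ge\kappa$ throughout the disc. Hence

$$0.9\le\frac{\sigma_i(Z(\zeta))}{|\zeta|^r\,\sigma_i(H(q(\zeta)))}\le1.1\qquad(1/4\le|\zeta|\le1/2,\quad i\le d+1).$$

The product $\sigma_1\cdots\sigma_{d+1}$ is the spectral norm of the compound matrix formed by the minors of order $d+1$. Let $\mathcal M(\varrho)$ be the maximum of this product for $Z$ on the circle $|\zeta|=\varrho$. The compound matrix of $H(q(\zeta))$ is holomorphic, so the maximum principle gives

$$\frac{\mathcal M(1/2)}{\mathcal M(1/4)}\ge\Big(\frac9{11}\,2^r\Big)^{d+1}\ge\Big(\frac{18}{11}\Big)^{rd}. \tag{16}$$

On the other hand, $Z$ has a stable realization $(A_Z,B_Z,C_Z,D_Z)$ of order $n_Z=R(k+r)=rd/4$. By the Schur determinant formula, every minor of $Z$ is a polynomial of degree at most $n_Z$ divided by $\det(I-\zeta A_Z)$.

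The maximal norm of a polynomial matrix of this degree grows by at most $2^{n_Z}$ when the radius doubles. The denominator has modulus at most $(5/4)^{n_Z}$ on the smaller circle and at least $2^{-n_Z}$ on the larger one. Therefore

$$\mathcal M(1/2)/\mathcal M(1/4)\le5^{rd/4}.$$

This contradicts (16), because $(18/11)^4>5$.

We conclude that $\|T\|_2\ge2^{-\rm poly}$ for every stabilizing controller of order at most $k$. Multiplying $z$ by $2^{\rm poly}$ makes this bound $1$, and (3) extends it to all levels $a$.

*Step 5: parameters.* Take $n=\nu^{\lceil c/\varepsilon\rceil}$, $r=r(n)$ and $s=\lfloor\sqrt{n/(\nu^cr)}\rfloor$. Then $s\ge1$, and $d<2^\nu$ for large $\nu$. By (13), the plant can be padded to order $n$ with disconnected states of eigenvalue zero. Finally,

$$k=rs\ge\tfrac12\nu^{-c/2}\sqrt{rn}\ge n^{-\varepsilon}\sqrt{rn}.$$

All data have bit length polynomial in $\nu$. ∎

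**Corollary 2.** *Fix $a\in[0,\infty]$, a margin $\delta$, and $\varepsilon$, $r(n)$ as in Theorem 2. Consider stable plants with $m_w=p_z=1$ whose $T_{yu}$ has degree at most $r=r(n)$. On this class, Problem 1 is efficiently solvable at order $O(\sqrt{rn\log2r})$. It is not efficiently solvable at order $n^{-\varepsilon}\sqrt{rn}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* The first assertion is Corollary 1, since $h=O(r\log2r)=O(n)$.

For the second, run the supposed algorithm on the plant of Theorem 2 with $\eta=1/2$. Accept if it returns a stabilizing controller of the allowed order with $\|T\|_2<1$, which can be checked exactly in polynomial time. A satisfiable formula has $\gamma_\delta(a)=0$ and is accepted with probability at least $2/3$. An unsatisfiable one is accepted with probability at most $0.01$. ∎

**Remark 1.** Adding zero channels and rescaling $z$ extends Corollary 2 to any fixed $m_w$ and $p_z$. The lower bound does not restrict the size of the controller coefficients. The hard plants do have a growing number of actuators and sensors, and their coefficients have polynomial bit length rather than polynomial magnitude.

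**Remark 2.** These plants satisfy the structural hypotheses of both Theorems 4 and 5 of [3]. Hence, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time procedure based on those theorems or on [3, Section 3.6] guarantees (4) at order $n^{-\varepsilon}\sqrt{rn}$, however it chooses the state coordinates and slack variables.

## 4 Illustrative example

A small plant shows the mechanism behind both theorems. Let $c(t)=\sum_{l=0}^{2m}c_lt^l$, and consider

$$z=-\zeta c(\zeta^2)w+\sum_{i=0}^m\zeta^{2i}u^i,\qquad y^j=\zeta^{2j}w\quad(0\le j\le m),\qquad y^*=\zeta u^*.$$

Here $r=1$. The static feedback $u^*=\sum_jv_jy^j$, $u^i=x_iy^*$ uses the delay in the plant as memory. With $x(t)=\sum x_it^i$ and $v(t)=\sum v_jt^j$, it gives

$$T=\zeta\,\big(x(\zeta^2)v(\zeta^2)-c(\zeta^2)\big).$$

Rejecting the disturbance in this way amounts to factoring $c$.

The dynamic feedback $u^i=\zeta\sum_jX_{ij}y^j$ needs only the linear equations $\sum_{i+j=l}X_{ij}=c_l$. A solution of full rank requires $m+1$ states. The solution supported on the first row and last column of $X$ requires two.

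Theorem 1 performs this relaxation and rank reduction in general. Theorem 2 shows that, on suitable plants with $r=1$, no efficient method gets substantially below $\sqrt n$ states.

## 5 Conclusion

We have quantified the role of the condition $T_{yu}=0$ in the convex static synthesis of [3]. For stable plants, a fixed margin and a performance channel of fixed size, one convex problem matches the best static gain with about $\sqrt{rn}$ controller states. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time method saves a power of $n$ in this order for $1\le r\le n^{1-\varepsilon}$, even if any finite loss factor is accepted. The optimal dependence on the margin and on the size of the performance channel is not settled here.
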